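\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\st}{s_{\rm tail}}

\begin{document}

\title{Panel Data Regressions beyond Square-Root Sparsity:\\ The $N\sqrt{T}$ Barrier under Coordinatewise Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The paper studies how many relevant covariates a panel regression can accommodate. The $N$ entities are independent, are observed for $T$ periods, and have comparable non-singular covariance matrices. Moment and $\tau$-mixing conditions are imposed on one product of variables at a time. Existing oracle inequalities under such conditions stop at sparsity $\sqrt{NT}$. We show that the sparse-group LASSO keeps its rates up to sparsity $N\sqrt T$, ignoring logarithms, subject to a polynomial restriction on dimension and sparsity that depends on tails and persistence. Beyond $N\sqrt T$ no estimator can be guaranteed to recover the slopes, even if the covariates are bounded and every pair of them is i.i.d.\ over time. When the dimension is proportional to the sparsity, we find the threshold up to logarithms for all admissible tail and mixing exponents. The main tool is a new concentration inequality for sums of independent positive semidefinite matrices. It also gives restricted isometries of order $s$ with $p$ columns and $O(s\log^{12}p)$ rows from $O(s/\log p)$ random bits, which solves a problem of Bandeira, Fickus, Mixon, and Moreira.
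\end{abstract}

\section{Introduction}

We study high-dimensional panel regressions in which the number $s$ of relevant covariates is large. \cite{BBGS} analyze the sparse-group LASSO (sg-LASSO) for $N$ independent entities observed over $T$ periods. Their conditions on tails and persistence are \emph{coordinatewise}: each concerns a single product of two variables, and none concerns the joint dynamics of all $p$ covariates. Their oracle inequalities need $s\ll\sqrt{NT}$, although the leading term $s\log p/(NT)$ of the rate is small for much larger $s$. In their pooled results, $N$ and $T$ enter only through the product $NT$.

We show that the two dimensions are not interchangeable. First, if the covariance matrices of the entities are comparable, the pooled sg-LASSO keeps its rates up to $s\approx N\sqrt T$, ignoring logarithms. This is subject to a polynomial condition on $(p,s)$ that, again up to logarithms, is weaker than the existing one by a factor $s^2$. For $N=T$, with enough moments and fast enough mixing, the admissible sparsity rises from $(NT)^{1/2}$ to $(NT)^{3/4}$. Second, under a within-variation condition, we obtain a similar result for fixed effects that allows $N$ to exceed $T$. Third, we prove that the slopes cannot be estimated in general beyond $N\sqrt T$, or beyond a second threshold set by tails and persistence. When $p$ is proportional to $s$, the upper and lower bounds match up to logarithms for all admissible exponents.

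The paper belongs to the literature on restricted eigenvalues, see \cite{BRT}, and on their use in panels, see \cite{Kock}. For dependent data the usual route is to bound the largest entry of $\hat\Sigma-\Sigma$, the difference between the sample and the population Gram matrices, as in \cite{vdGB}. This is the source of the square-root restriction in \cite{BBGS}. The condition $s\lesssim\sqrt{NT/\log p}$ also appears in \cite{GLPY}, who allow for cross-sectional dependence. Larger $s$ is known to be possible under assumptions on the whole covariate vector, such as Gaussianity in \cite{BM}, or joint sub-Gaussian tails and $\beta$-mixing in \cite{WLT}. For independent bounded observations, \cite{RV} and \cite{RZ} reach sparsity nearly linear in the sample size. A panel, however, has only $N$ independent observations.

Our results rest on a new concentration inequality. Let $\hat\Sigma$ be the average of $N$ i.i.d.\ positive semidefinite matrices whose entries lie within $\mu$ of the entries of their mean $\Sigma$. In a long panel, $\mu\approx T^{-1/2}$. The entrywise route bounds $|v^\top(\hat\Sigma-\Sigma)v|$ by a multiple of $\mu|v|_1^2\sqrt{\log p/N}$. Theorem~\ref{thm:main} implies that, with high probability,
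\begin{equation}\label{eq:intro}
|v^\top(\hat\Sigma-\Sigma)v|\le \frac12v^\top\Sigma v+\frac{C\mu\log^4(eNp)}{N}|v|_1^2,\qquad\forall v\in\R^p .
\end{equation}
Positivity therefore replaces $\sqrt N$ by $N$ while keeping the factor $\mu$. For rank-one summands and $\mu\sim1$, this is the bound of \cite{RV} and \cite{RZ} up to logarithms. The closest earlier result with small $\mu$ is due to \cite{ADR}. They find the same product of coherence and sparsity when each block is a fixed incoherent system with independent sub-Gaussian multipliers. Inequality~(\ref{eq:intro}) needs no independence within a summand.

We follow the symmetrization and chaining scheme of \cite{RV}. The new step is an entropy bound for quadratic forms, in which Maurey's sampling method is applied repeatedly so that the approximation errors multiply. A related use of pairs within a small sample appears in coding theory in \cite{LP}.

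Since a summand needs no internal independence, it can be generated from very few random bits. As an application, we solve the problem of ``breaking the Johnson--Lindenstrauss bottleneck'' posed by \cite{BFMM}.

Section~\ref{sec:model} sets up the regressions. Section~\ref{sec:oracle} gives the oracle inequalities and Section~\ref{sec:lower} the lower bounds. The application is in Section~\ref{sec:rip}, and Section~\ref{sec:concl} discusses what remains open. The Appendix contains the proofs and the concentration inequality.

\paragraph{Notation:} We write $[p]=\{1,\dots,p\}$ and $|\cdot|_q$ for the $\ell_q$ norm of a vector. The $L_q$ norm of a random variable is $\|\cdot\|_q$. On $\R^n$, $\langle u,v\rangle_n=u^\top v/n$ and $\|u\|_n^2=\langle u,u\rangle_n$. For a matrix, $|A|_{\max}$ is the largest absolute entry and $\|A\|_F$ is the Frobenius norm, while $A\preceq A'$ means that $A'-A$ is positive semidefinite. The symbols $\vee$ and $\wedge$ denote the maximum and the minimum. The constants $c,C$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on the constants in the assumptions in force. They never depend on $N,T,p,s$, or $\delta$.

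\section{High-dimensional panels}\label{sec:model}

We observe $y_{i,t}\in\R$ and $x_{i,t}\in\R^p$ for $i\in[N]$ and $t\in[T]$. The covariates may contain lags of the outcome and high-frequency lags aggregated with a dictionary. In stacked form, the pooled and the fixed effects models are
\[
\mathbf y=\X\beta+\mathbf e+\mathbf u\qquad\text{and}\qquad \mathbf y=B\alpha+\X\beta+\mathbf e+\mathbf u .
\]
Here $\mathbf u$ is the regression error, $\mathbf e$ is an arbitrary approximation error, and $B$ is the $NT\times N$ matrix of entity dummies. In the pooled model, one of the covariates may be constant.

Let $\mathcal G$ be a partition of $[p]$ into groups whose size is at most a constant $G^*$. For $\gamma\in[0,1]$, the sg-LASSO penalty of \cite{SFHT} is
\[
\Omega(b)=\gamma|b|_1+(1-\gamma)\sum_{G\in\mathcal G}|b_G|_2 .
\]
It satisfies $|b|_1\le\sqrt{G^*}\,\Omega(b)$. The pooled and the fixed effects estimators solve, respectively,
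\[
\min_{b}\|\mathbf y-\X b\|_{NT}^2+2\lambda\Omega(b)\qquad\text{and}\qquad\min_{a,b}\|\mathbf y-Ba-\X b\|_{NT}^2+2\lambda\Omega(b).
\]
Let $S_0$ be the support of $\beta$ and let $\mathcal G_0$ collect the groups that meet $S_0$. Throughout, $s\in[1,p]$ is any number with $\sqrt s\ge\gamma\sqrt{|S_0|}+(1-\gamma)\sqrt{|\mathcal G_0|}$. For the LASSO one may take $s=|S_0|\vee1$.

\section{Oracle inequalities}\label{sec:oracle}

\subsection{$\tau$-mixing}

Following \cite{DP}, put $\tau(\mathcal M,\xi)=\|\sup_f|\E[f(\xi)|\mathcal M]-\E f(\xi)|\|_1$, where $f$ ranges over functions that are $1$-Lipschitz for the $\ell_1$ norm. The $\tau$-mixing coefficients of a scalar process $(\xi_t)_{t\in\Z}$ are
\[
\tau_l=\sup_{n\ge1}\frac1n\ \sup_{t+l\le t_1<\dots<t_n}\tau\big(\sigma(\xi_t,\xi_{t-1},\dots),(\xi_{t_1},\dots,\xi_{t_n})\big).
\]

\subsection{Pooled regression}

Set $x_{i,t,0}=1$. The first assumption is the data condition of \cite{BBGS}.

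\begin{assumption}[Data]\label{as:data}
The processes $(u_{i,t},x_{i,t})_{t\in\Z}$ are independent over $i$. There are constants $C_0$, $q,\tilde q>2$, $a>(q-1)/(q-2)$, and $\tilde a>(\tilde q-1)/(\tilde q-2)$ such that for all $i,t$, $l\ge1$, and $0\le j,k\le p$: (i) $\E[u_{i,t}x_{i,t,j}]=0$, $\|u_{i,t}x_{i,t,j}\|_q\le C_0$, and $(u_{i,t}x_{i,t,j})_{t\in\Z}$ has $\tau_l\le C_0l^{-a}$; (ii) $\|x_{i,t,j}x_{i,t,k}\|_{\tilde q}\le C_0$, and $(x_{i,t,j}x_{i,t,k})_{t\in\Z}$ has $\tau_l\le C_0l^{-\tilde a}$.
\end{assumption}

The associated exponents are
\[
\kappa=\frac{(a+1)q-1}{a+q-1}\in(2,q]\qquad\text{and}\qquad\tilde\kappa=\frac{(\tilde a+1)\tilde q-1}{\tilde a+\tilde q-1}\in(2,\tilde q].
\]
Let $\hat\Sigma_i=\frac1T\sum_{t=1}^Tx_{i,t}x_{i,t}^\top$ and $\Sigma_i=\E\hat\Sigma_i$, and let $\hat\Sigma$ and $\Sigma$ be their averages over $i\in[N]$.

\begin{assumption}[Covariance matrices]\label{as:cov}
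For some constants $\gamma_{\min}>0$ and $\Gamma\ge1$: (i) $\Sigma\succeq\gamma_{\min}I_p$; (ii) $\Sigma_i\preceq\Gamma\Sigma$ for every $i\in[N]$.
\end{assumption}

Part (ii) is our only addition to the conditions for the pooled oracle inequality in \cite{BBGS}. It holds with $\Gamma=1$ for identically distributed entities. We do not bound the largest eigenvalue of $\Sigma$, so the covariates of an entity may share strong factors.

\begin{assumption}[Regularization]\label{as:tuning}
For some $\delta\in(0,1)$ and a sufficiently large constant $C_\lambda\ge1$,
\[
\lambda\ge C_\lambda\left\{\left(\frac{p}{\delta(NT)^{\kappa-1}}\right)^{1/\kappa}\vee\sqrt{\frac{\log(8p/\delta)}{NT}}\right\}.
\]
\end{assumption}

Define a logarithmic factor and a tail threshold by
\begin{equation}\label{eq:L}
L=\log^2(eN)\log^2(eNp)+\log(1/\delta),\qquad \st=(NT)^{1-1/\tilde\kappa}\vee N^{1-1/\tilde q}.
\end{equation}
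For a sufficiently small constant $c>0$ and $s\in[1,p]$, put
\begin{equation}\label{eq:r}
r_{N,T}(s)=\frac{p^2}{s^2}\left\{\left(\frac{sL}{\st}\right)^{\tilde\kappa}+N\exp\left(-\frac{cN^2T}{s^2L^2}\right)\right\},
\end{equation}
and let $r_{N,T}(s)=r_{N,T}(p)$ for $s>p$.

\begin{theorem}\label{thm:pooled}
Under Assumptions~\ref{as:data}, \ref{as:cov}, and \ref{as:tuning}, with probability at least $1-2\delta-O(r_{N,T}(s))$, the pooled estimator satisfies
\[
\|\X(\hat\beta-\beta)\|_{NT}^2+\lambda|\hat\beta-\beta|_1\lesssim s\lambda^2+\|\mathbf e\|_{NT}^2
\]
and
\[
|\hat\beta-\beta|_2^2\lesssim(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\lesssim s\lambda^2+\frac{\|\mathbf e\|_{NT}^4}{s\lambda^2}.
\]
\end{theorem}

The quadratic form in the second display is the out-of-sample prediction error. The estimator, its tuning, and the first display are as in \cite{BBGS}, Theorem 3.1. What changes is the probability. Their remainder is
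\[
p^2\left\{\frac{s^{\tilde\kappa}}{(NT)^{\tilde\kappa-1}}+\exp\left(-\frac{cNT}{s^2}\right)\right\}.
\]
Up to powers of $L$, equation~(\ref{eq:r}) has an extra factor $N$ in the exponent and divides the polynomial term by $s^2$. The next result translates this into a range of sparsity levels. Put
\[
s^*=N\sqrt T\wedge\st .
\]

\begin{corollary}\label{cor:pooled}
Let Assumptions~\ref{as:data}, \ref{as:cov}, and \ref{as:tuning} hold with $\delta$ fixed. Suppose that $NT\to\infty$, that $p\le(NT)^b$ for a constant $b$, and that
\[
s\le s^*/\log^5(NT).
\]
Suppose also that either (i) $p\lesssim s$; or (ii) $T\ge(NT)^{b'}$ for a constant $b'>0$ and $\tilde\kappa>2(2b+1)/b'$, in which case $s^*=N\sqrt T$. Then the bounds of Theorem~\ref{thm:pooled} hold with probability at least $1-2\delta-o(1)$.
\end{corollary}

Condition (ii) is a simple sufficient condition, and equation~(\ref{eq:r}) often gives more. Take $N=T$, $p=NT$, $\mathbf e=0$, $\kappa\ge4$, and $\tilde\kappa>6$, with the smallest admissible $\lambda$. Then the prediction error is of order $s\log p/(NT)$ for all $s\le(NT)^{3/4}/\log^5(NT)$. The earlier bound is uninformative beyond $s=(NT)^{1/2}$, however many moments exist.

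\subsection{Fixed effects}

With fixed effects, the slopes are identified from variation within entities. Let $P_B$ be the orthogonal projection on the columns of $B$. Put $M_B=I-P_B$ and $W=\E[\X^\top M_B\X]/(NT)$.

\begin{assumption}[Within variation]\label{as:within}
$W\succeq\gamma_0\Sigma$ for some constant $\gamma_0>0$.
\end{assumption}

The assumption says that no linear combination of covariates is nearly constant over time. It is most natural for covariates centered at their entity-specific population means. Such centering changes neither $\hat\beta$ nor the fitted values.

\begin{theorem}\label{thm:fe}
Under Assumptions~\ref{as:data}--\ref{as:within}, with probability at least $1-4\delta-O(r_{N,T}(s\vee(N/\delta)))$, the fixed effects estimator satisfies
\[
\|B(\hat\alpha-\alpha)+\X(\hat\beta-\beta)\|_{NT}^2+\lambda|\hat\beta-\beta|_1\lesssim s\lambda^2+\frac1{\delta T}+\|\mathbf e\|_{NT}^2 .
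\]
\end{theorem}

The remainder in \cite{BBGS}, Theorem 3.2, contains $\exp(-cNT/(s\vee N)^2)$, so that result needs $N\ll T$. For fixed $\delta$ and $s\le N\le p$, our remainder is at most of order $p^2L^{\tilde\kappa}/(NT^{\tilde\kappa-1})+p^2\exp(-cT/L^2)$. It can vanish when $N$ is any fixed power of $T$, provided that $\tilde\kappa$ is large enough.

\section{Lower bounds}\label{sec:lower}

We now show that both parts of $s^*$ are limits of the data rather than of the sg-LASSO.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $s\le p$ be a positive multiple of four, and suppose that
\[
\text{(i)}\quad s\ge CN\sqrt{T\log s}\qquad\text{or}\qquad\text{(ii)}\quad s\ge C\st .
\]
Then there is a panel of i.i.d.\ entities with $\mathbf u=\mathbf e=0$ that satisfies Assumptions~\ref{as:data} and \ref{as:cov} with $C_0=8$ and $\gamma_{\min}=\Gamma=1$, and for which
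\begin{equation}\label{eq:collinear}
\Pr\left(\sum_{j=1}^sx_{i,t,j}=0\ \text{ for all }i\in[N],\,t\in[T]\right)\ge0.9 .
\end{equation}
Consequently, for every estimator $\tilde\beta$ and every $M>0$, there is $\beta$ supported on $[s]$ such that
\[
\Pr\big(|\tilde\beta-\beta|_2\ge M\big)\ge0.45 .
\]
If $T\ge2$, Assumption~\ref{as:within} also holds with $\gamma_0=1/2$. In case (i), the covariate process is stationary and any two covariates are independent sequences of i.i.d.\ uniform signs.
\end{theorem}

Since $\Sigma\succeq I_p$, the out-of-sample prediction error is unbounded as well. In the two settings of Corollary~\ref{cor:pooled}, the threshold for estimation and out-of-sample prediction is therefore $s^*$ up to logarithms. Below $s^*/\log^5(NT)$ the sg-LASSO obeys its oracle inequalities. Above a multiple of $s^*\sqrt{\log(NT)}$ no estimator has a finite error bound over the class.

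In case (i), all mixing coefficients in Assumption~\ref{as:data} are zero and all moments exist. No strengthening of conditions on pairs of covariates can thus remove the $N\sqrt T$ barrier, as long as it admits i.i.d.\ pairs. In the construction, most entities have exactly collinear covariates. A rare entity has about $\sqrt T$ dates on which all of its covariates move together, and these dates make $\Sigma$ non-singular. The two types are balanced so that every pair of covariates remains exactly i.i.d. When $s\gg N\sqrt T$, the sample is unlikely to contain a rare entity.

\section{How many random bits does a restricted isometry need?}\label{sec:rip}

An $m\times p$ matrix $\Phi$ is an $(s,\varepsilon)$-restricted isometry if $\big||\Phi v|_2^2-|v|_2^2\big|\le\varepsilon|v|_2^2$ for all $v$ with at most $s$ non-zero entries. Random matrices achieve this with $m$ nearly linear in $s$. Explicit constructions based on coherence need $m\gtrsim s^2$, and the recent explicit construction of \cite{KM} reaches $s=m^{2/3-o(1)}$.

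\cite{BFMM} observe that constructions based on Johnson--Lindenstrauss projections must use at least of order $s\log(p/s)$ random bits. Their Problem 3.4 asks for a construction with $s\,\mathrm{polylog}(p)$ rows and $o(s\log(p/s))$ random bits. We are not aware of an earlier solution. Ours is an artificial panel in which each entity is a random shift of one deterministic incoherent matrix.

\begin{theorem}\label{thm:rip}
Fix $\varepsilon\in(0,1)$, and let constants depend on $\varepsilon$ only. Let $p\ge3$ and $1\le s\le p$.
\begin{enumerate}
\item[(i)] For every integer $N$ with $C\log^4p\le N\le s$, one can construct in polynomial time, from $N\lceil\log_2p\rceil$ random bits, a matrix with $m\lesssim s^2\log^{10}p/N$ rows and entries $\pm m^{-1/2}$ that is an $(s,\varepsilon)$-restricted isometry with probability at least $1-1/p$.
\item[(ii)] For every $s$, the same conclusion can be reached with $O(s\log^{12}p)$ rows and $O(s/\log p)$ random bits.
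\end{enumerate}
\end{theorem}

Part (ii) solves the problem. Part (i) gives a tradeoff in which the number of rows times the number of random bits is $s^2$ up to logarithms. We do not claim that this tradeoff is optimal.

\section{Conclusions}\label{sec:concl}

For independent entities with comparable covariance matrices and coordinatewise mixing, an additional entity is worth more than an additional period. When the polynomial term in equation~(\ref{eq:r}) is negligible, the number of slopes that can be estimated grows linearly in $N$ but only as the square root of $T$, up to logarithms. The ordinary sg-LASSO attains this limit.

Two questions remain open. When $p\gg s$ and $\tilde\kappa$ is small, the factor $p^2/s^2$ in equation~(\ref{eq:r}) leaves a polynomial gap between our upper and lower bounds. In addition, our results concern estimation and prediction, and they do not relax the sparsity conditions used for debiased inference.

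\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Proofs}\label{app:proofs}

We use the Fuk--Nagaev inequality proved in Appendix B of \cite{BBGS}. Let $\xi_{i,t}\in\R^p$ be centered and independent over $i$. Suppose that each coordinate has bounded $L_q$ norm and $\tau_l=O(l^{-a})$, with $q>2$ and $a>(q-1)/(q-2)$. Then for every $z>0$,
\begin{equation}\label{eq:fn}
\Pr\left(\Big|\sum_{i=1}^N\sum_{t=1}^T\xi_{i,t}\Big|_\infty>z\right)\le CpNTz^{-\kappa}+4pe^{-cz^2/(NT)} .
\end{equation}
Under Assumptions~\ref{as:data} and \ref{as:tuning}, this gives $|\X^\top\mathbf u/(NT)|_\infty\le\lambda/(4\sqrt{G^*})$ with probability at least $1-\delta$. On that event,
\begin{equation}\label{eq:score}
\langle\mathbf u,\X v\rangle_{NT}\le\frac\lambda4\Omega(v),\qquad\forall v\in\R^p .
\end{equation}
Next, let $\xi$ be the centered time average of $x_{i,t,j}x_{i,t,k}$ for one entity and some $0\le j,k\le p$. By~(\ref{eq:fn}) with $N=p=1$, and by Minkowski's and Markov's inequalities,
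\begin{equation}\label{eq:tail}
\Pr(|\xi|>z)\lesssim\big(T^{1-\tilde\kappa}z^{-\tilde\kappa}+e^{-cTz^2}\big)\wedge z^{-\tilde q},\qquad\forall z>0 .
\end{equation}
Since $\tilde\kappa>2$, integration gives $\E\xi^2\lesssim1/T$. In the same way, the time average $\bar u_i$ of the errors satisfies $\E\bar u_i^2\lesssim1/T$.

\begin{proposition}\label{prop:gram}
Let $\hat\Sigma_1,\dots,\hat\Sigma_N$ be any independent positive semidefinite matrices whose means satisfy Assumption~\ref{as:cov} and whose centered entries satisfy~(\ref{eq:tail}). Fix a constant $\theta>0$. For every $s\ge1$, with probability at least $1-\delta-O(r_{N,T}(s))$,
\[
|v^\top(\hat\Sigma-\Sigma)v|\le\frac12v^\top\Sigma v+\frac\theta s|v|_1^2,\qquad\forall v\in\R^p .
\]
\end{proposition}

\begin{proof}
We may assume that $\theta\le\gamma_{\min}/4$. We prove the bound for $s\le p$ with $1/4$ in place of $1/2$. The case $s>p$ then follows from the case $s=p$, because $\theta|v|_1^2/p\le v^\top\Sigma v/4$.

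Let $C$ be the constant in Theorem~\ref{thm:main}, put $C_1=128C\Gamma$, and choose
\[
\mu=\frac{\theta N}{4C_1sL},\qquad R=\frac{\gamma_{\min}N}{4C_1L},\qquad Q=\Gamma\Sigma+RI_p .
\]
Let $\pi$ be as in that theorem. If $N\ge C_1L$, we apply the theorem with $\varepsilon=1/8$. With probability at least $1-\delta-\pi$,
\[
|v^\top(\hat\Sigma-\Sigma)v|\le\frac18v^\top\Sigma v+\frac{8CL}N\big(\Gamma v^\top\Sigma v+R|v|_2^2+\mu|v|_1^2\big)\le\frac14v^\top\Sigma v+\frac\theta s|v|_1^2 .
\]
If $N<C_1L$, we use Markov's inequality instead. With probability at least $1-\pi$, for every $i$ the entries of $\hat\Sigma_i-\Sigma_i$ that exceed $\mu$ in absolute value have Frobenius norm at most $R$. Then $|v^\top(\hat\Sigma-\Sigma)v|\le R|v|_2^2+\mu|v|_1^2$, and the same bound follows.

It remains to show that $\pi\lesssim r_{N,T}(s)$. We may assume that $T\mu^2\ge1$ and $sL\le\st$, since otherwise $r_{N,T}(s)\gtrsim1$ and there is nothing to prove. Integrating~(\ref{eq:tail}) gives
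\[
\E\big[\xi^2\one_{|\xi|>\mu}\big]\lesssim\mu^2\left\{\big(T^{1-\tilde\kappa}\mu^{-\tilde\kappa}\big)\wedge\mu^{-\tilde q}+e^{-cT\mu^2}\right\}.
\]
Since $\mu/R\lesssim1/s$,
\[
\pi\lesssim\frac{p^2}{s^2}\left\{\frac{(sL)^{\tilde\kappa}}{(NT)^{\tilde\kappa-1}}\wedge\frac{(sL)^{\tilde q}}{N^{\tilde q-1}}+Ne^{-cT\mu^2}\right\}.
\]
The minimum is at most $(sL/\st)^{\tilde\kappa}$, because $\tilde\kappa\le\tilde q$ and $sL\le\st$.
\end{proof}

The next lemma is the usual deterministic step in the analysis of the LASSO.

\begin{lemma}\label{lem:det}
Let $\Delta=\hat\beta-\beta$. Suppose that for some $\zeta,A\ge0$,
\begin{align}
\zeta^2&\le\frac\lambda2\Omega(\Delta)+A\zeta+\lambda\{\Omega(\beta)-\Omega(\hat\beta)\},\label{eq:basic}\\
\sqrt s|\Delta|_2&\le C\sqrt s\,\zeta+\Omega(\Delta)/8 .\label{eq:re}
\end{align}
Then $\zeta^2+\lambda\Omega(\Delta)\lesssim s\lambda^2+A^2$.
\end{lemma}

\begin{proof}
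Put $\Omega_0(v)=\gamma|v_{S_0}|_1+(1-\gamma)\sum_{G\in\mathcal G_0}|v_G|_2$, so that $\Omega_0(v)\le\sqrt s|v|_2$. The seminorm $\Omega-\Omega_0$ vanishes at $\beta$. Hence
\[
\Omega(\beta)-\Omega(\hat\beta)\le2\Omega_0(\Delta)-\Omega(\Delta)\le2C\sqrt s\,\zeta-\tfrac34\Omega(\Delta).
\]
By~(\ref{eq:basic}), $\zeta^2+\lambda\Omega(\Delta)/4\le(A+2C\lambda\sqrt s)\zeta$. This gives $\zeta\le A+2C\lambda\sqrt s$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pooled}]
We work on the event~(\ref{eq:score}) and on the event of Proposition~\ref{prop:gram} with $\theta=\gamma_{\min}/(128G^*)$. Let $\zeta=\|\X\Delta\|_{NT}$. The first-order condition gives
\[
\zeta^2\le\langle\mathbf u+\mathbf e,\X\Delta\rangle_{NT}+\lambda\{\Omega(\beta)-\Omega(\hat\beta)\},
\]
so~(\ref{eq:basic}) holds with $A=\|\mathbf e\|_{NT}$. The proposition gives
\begin{equation}\label{eq:pop}
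\gamma_{\min}|\Delta|_2^2\le\Delta^\top\Sigma\Delta\le2\zeta^2+2\theta G^*\Omega^2(\Delta)/s,
\end{equation}
which implies~(\ref{eq:re}). Lemma~\ref{lem:det} yields the first claim. The second follows by substituting the bounds of the lemma into~(\ref{eq:pop}) and using $A^2\le s\lambda^2+A^4/(s\lambda^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pooled}]
For fixed $\delta$ we have $L=O(\log^4(NT))$. Hence $N^2T/(sL)^2$ is at least of order $\log^2(NT)$, and the exponential term in~(\ref{eq:r}) vanishes. In case (i), the polynomial term is $O(\log^{-\tilde\kappa}(NT))$. In case (ii), $N\sqrt T\le(NT)^{1-b'/2}\le\st$, and the polynomial term is $O((NT)^{2b+1-\tilde\kappa b'/2})=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fe}]
Let $\bar x_i$ be the time average of $x_{i,t}$. The matrices $\hat W_i=\hat\Sigma_i-\bar x_i\bar x_i^\top$ are independent and positive semidefinite, and their average is $\X^\top M_B\X/(NT)$. We first check that Proposition~\ref{prop:gram} applies to them. Their means satisfy $\E\hat W_i\preceq\Sigma_i\preceq(\Gamma/\gamma_0)W$, and $W\succeq\gamma_0\gamma_{\min}I_p$.

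For the tails, fix $i$ and write $d=\bar x_i-\E\bar x_i$ and $D=\hat\Sigma_i-\Sigma_i$. The means $\E\bar x_{i,j}$ are bounded and $\bar x_{i,j}^2\le(\hat\Sigma_i)_{jj}$, so $d_j^2\lesssim1+|D_{jj}|$. Treating $|d_j|\le1$ and $|d_j|>1$ separately gives $d_j^2\lesssim|d_j|+|D_{jj}|$. Therefore
\[
|\bar x_{i,j}\bar x_{i,k}-\E\bar x_{i,j}\,\E\bar x_{i,k}|\lesssim V:=|d_j|+|d_k|+|D_{jj}|+|D_{kk}|,
\]
where $\E V\lesssim T^{-1/2}$. The centered $(j,k)$ entry of $\hat W_i$ is thus bounded by a multiple of $|D_{jk}|+V+T^{-1/2}$. It satisfies~(\ref{eq:tail}) with new constants. For $z\ge CT^{-1/2}$ this follows from the union bound, and for smaller $z$ the right side of~(\ref{eq:tail}) is bounded away from zero.

Put $\bar s=s\vee(N/\delta)$. By Markov's inequality, with probability at least $1-\delta$,
\[
\|P_B\mathbf u\|_{NT}^2=\frac1N\sum_{i=1}^N\bar u_i^2\le\frac{C_2^2}{\delta T}\le C_2^2\bar s\lambda^2 .
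\]
We work on this event, on~(\ref{eq:score}), and on the events of Proposition~\ref{prop:gram} for $(\hat\Sigma_i)$ and $(\hat W_i)$ at sparsity $\bar s$. Let $\zeta=\|M_B\X\Delta\|_{NT}$. Then
\[
\gamma_0\Delta^\top\Sigma\Delta\le\Delta^\top W\Delta\le2\zeta^2+\frac{2\theta}{\bar s}|\Delta|_1^2\qquad\text{and}\qquad\|\X\Delta\|_{NT}^2\le\frac32\Delta^\top\Sigma\Delta+\frac\theta{\bar s}|\Delta|_1^2 .
\]
For small $\theta$, the first chain implies~(\ref{eq:re}). Together, the two give $\|\X\Delta\|_{NT}\le C_3\{\zeta+\sqrt{\theta/\bar s}\,\Omega(\Delta)\}$, where $C_3$ does not depend on $\theta$. Taking $\theta$ so small that also $C_2C_3\sqrt\theta\le1/4$, we obtain
\[
\langle\mathbf u,M_B\X\Delta\rangle_{NT}=\langle\mathbf u,\X\Delta\rangle_{NT}-\langle P_B\mathbf u,\X\Delta\rangle_{NT}\le\frac\lambda2\Omega(\Delta)+C_3\|P_B\mathbf u\|_{NT}\,\zeta .
\]
The estimator $\hat\beta$ minimizes $\|M_B(\mathbf y-\X b)\|_{NT}^2+2\lambda\Omega(b)$. Its first-order condition therefore gives~(\ref{eq:basic}) with $A=\|\mathbf e\|_{NT}+C_3\|P_B\mathbf u\|_{NT}$. The result follows from Lemma~\ref{lem:det} and the identity $B(\hat\alpha-\alpha)+\X\Delta=P_B(\mathbf e+\mathbf u)+M_B\X\Delta$.
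\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We describe the first $s$ covariates of one entity. The other $p-s$ are independent sequences of i.i.d.\ uniform signs, and the entities are independent copies.

\emph{Case (i).} Concatenate independent copies of the $T\times s$ matrix of Proposition~\ref{prop:pairwise} along $\Z$. Shift time by an independent uniform element of $\{0,\dots,T-1\}$. The resulting process is stationary, and any two covariates are independent sequences of i.i.d.\ uniform signs. Thus $\Sigma=I_p$ and every product $x_{i,t,j}x_{i,t,k}$ is i.i.d.\ over time. The window $[T]$ meets at most two blocks. The event in~(\ref{eq:collinear}) therefore fails with probability $O(N\sqrt{T\log s}/s)$, which is at most $0.1$ for $C$ large.

\emph{Case (ii).} Put $w=s^{1/(\tilde q-1)}$ and $n=\lceil s^{1/\tilde a}\rceil$. Define $\varpi$ by $\varpi w=(1-\varpi)/(s-1)$, so that $\varpi\le2/(sw)$. Cut $\Z$ into spells of $n$ consecutive dates, one of which starts at date 1. Each spell is independently a crisis with probability $\varpi$. Outside a crisis, the covariate vector is uniform on the sign vectors with zero sum. In a crisis, it is $\pm\sqrt w(1,\dots,1)^\top$ with a uniform sign. All draws are independent over dates.

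The choice of $\varpi$ makes $\Sigma$ diagonal, with entries at least one. Moreover, $\E|x_{i,t,j}x_{i,t,k}|^{\tilde q}\le1+\varpi w^{\tilde q}\le3$. At each date, a product differs from its crisis-free version by at most $\varpi(w+1)\le4/s$ in $L_1$. The future of the crisis-free version is independent of the past, so $\tau_l\le8/s$ for all $l\ge1$. For $l<n$ this is at most $8l^{-\tilde a}$, while $\tau_l=0$ for $l\ge n$. Finally, $1/(\tilde\kappa-1)=1/(\tilde q-1)+1/\tilde a$. The probability that the sample contains a crisis is thus at most
\[
N\left(\frac Tn+1\right)\varpi\le\frac{2NT}{s^{\tilde\kappa/(\tilde\kappa-1)}}+\frac{2N}{s^{\tilde q/(\tilde q-1)}}\le\frac4C ,
\]
which gives~(\ref{eq:collinear}) for $C\ge40$.

In both cases, the covariate vectors are centered and serially uncorrelated, so $W=(1-1/T)\Sigma$. Let $\beta^0=0$, and let $\beta^1$ equal $2M/\sqrt s$ on $[s]$ and zero elsewhere. On the event in~(\ref{eq:collinear}), the two parameters generate the same data. They are $2M$ apart, so $\tilde\beta$ is at distance at least $M$ from one of them. The two error probabilities therefore sum to at least $0.9$.
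\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rip}]
Let $n=\lceil\log_2p\rceil$ and identify $[p]$ with a subset of $\mathbf F_2^n$. For $\mu\in(0,1)$, \cite{AGHP} construct, in time polynomial in $n/\mu$, a multiset $\{b_1,\dots,b_T\}\subset\mathbf F_2^n$ with $T\lesssim(n/\mu)^2$ and
\[
\Big|\frac1T\sum_{t=1}^T(-1)^{b_t^\top j}\Big|\le\mu,\qquad\forall j\ne0 .
\]
Draw $a_1,\dots,a_N$ independently and uniformly from $\mathbf F_2^n$, which takes $Nn$ bits. Set $x_{i,t,j}=(-1)^{(a_i+b_t)^\top j}$ and $\Phi=\X/\sqrt{NT}$. Then $\E\hat\Sigma_i=I_p$ and $|\hat\Sigma_i-I_p|_{\max}\le\mu$.

Apply Theorem~\ref{thm:main} with $Q=I_p$, $R=1$, $\delta=1/p$, and $\varepsilon/2$ in place of $\varepsilon$. Here $\pi=0$ and $L\lesssim\log^4p$. With probability at least $1-1/p$, every $s$-sparse $v$ satisfies
\[
\big||\Phi v|_2^2-|v|_2^2\big|\le\left\{\frac\varepsilon2+\frac{C'(1+\mu s)\log^4p}{\varepsilon N}\right\}|v|_2^2 .
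\]
The choice $\mu=cN/(s\log^4p)$ makes the braces at most $\varepsilon$ and gives $m=NT\lesssim s^2\log^{10}p/N$. This proves (i).

For (ii), take $N=\lceil s/\log^2p\rceil$ when $s\ge C\log^6p$. For smaller $s$, use the single deterministic block with $a_1=0$ and $\mu=\varepsilon/s$. It is a restricted isometry because $\mu|v|_1^2\le\varepsilon|v|_2^2$, and it has $O(s^2\log^2p)=O(s\log^8p)$ rows.
\end{proof}

\section{Concentration inequality for Gram matrices}\label{app:conc}

This section does not use the regression model, and all of its constants are absolute.

\begin{theorem}\label{thm:main}
Let $\hat\Sigma_1,\dots,\hat\Sigma_N$ be independent positive semidefinite $p\times p$ random matrices with means $\Sigma_i$. Let $\hat\Sigma$ and $\Sigma$ be the corresponding averages, and put $D_i=\hat\Sigma_i-\Sigma_i$. Let $\mu,R>0$, let $Q$ be a deterministic matrix with $Q\succeq RI_p$ and $Q\succeq\Sigma_i$ for all $i$, and put
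\[
\pi=\frac1{R^2}\sum_{i=1}^N\sum_{j,k=1}^p\E\big[D_{i,jk}^2\one_{|D_{i,jk}|>\mu}\big].
\]
Then for all $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta-\pi$,
\[
|v^\top(\hat\Sigma-\Sigma)v|\le\varepsilon\,v^\top\Sigma v+\frac{CL}{\varepsilon N}\big(v^\top Qv+\mu|v|_1^2\big),\qquad\forall v\in\R^p,
\]
where $L$ is defined in~(\ref{eq:L}).
\end{theorem}

To obtain~(\ref{eq:intro}), take $R=\mu$, $Q=\Sigma+\mu I_p$, $\varepsilon=1/4$, and $\delta=1/(eNp)$ when $N\ge16CL$. For smaller $N$, use the trivial bound $\mu|v|_1^2$.

We need three standard facts. See \cite{LT} for the first two and \cite{KR}, Theorem 1.1, for the third.
\begin{enumerate}
\item \emph{Sudakov's inequality.} A bounded set $\mathcal S\subset\R^N$ is covered by $\exp\{C(\E\sup_{z\in\mathcal S}g^\top z)^2/t^2\}$ Euclidean balls of radius $t$, where $g$ is standard Gaussian.
\item \emph{Dudley's inequality.} Let $\mathcal F\subset\R^N$ satisfy $\|f\|_N\le b$ for all $f\in\mathcal F$, and let $\mathcal N(t)$ be its covering numbers in $\|\cdot\|_N$. For a vector $\epsilon$ of independent uniform signs and $0<t_0\le b$,
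\[
\E\sup_{f\in\mathcal F}|\langle\epsilon,f\rangle_N|\lesssim t_0+N^{-1/2}\int_{t_0}^b\sqrt{\log(2\mathcal N(t))}\,\mathrm dt .
\]
\item \emph{Talagrand's inequality.} Let $f_1,\dots,f_N$ be independent continuous random functions on a compact set, with $|f_i|\le2$ and $\sup_v\frac1N\sum_i\E f_i^2(v)\le\sigma^2$. Put $Z=\sup_v|\frac1N\sum_i(f_i(v)-\E f_i(v))|$. With probability at least $1-\delta$,
\[
Z\lesssim\E Z+\sigma\sqrt{\log(1/\delta)/N}+\log(1/\delta)/N .
\]
\end{enumerate}

The core of the proof is the following deterministic entropy bound. Put $\ell=\log(eNp)$.

\begin{lemma}\label{lem:entropy}
Let $Q\succeq RI_p$. For $i\in[N]$, let $0\preceq\Sigma_i\preceq Q$ and let $D_i=A_i+F_i$ be a sum of symmetric matrices with
\[
D_i\succeq-\Sigma_i,\qquad|A_i|_{\max}\le1,\qquad\|F_i\|_F\le R .
\]
Put $\phi^2=\sum_i\|F_i\|_F^2/R^2$. Let $K\subset\{v:|v|_1\le1,\ v^\top Qv\le1\}$, and let $h\ge N^{-1/2}$ satisfy
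\[
\frac1N\sum_{i=1}^Nv^\top(D_i+2\Sigma_i)v\le h^2,\qquad\forall v\in K .
\]
Then every $f$ in $\mathcal F=\{(v^\top D_iv)_{i\in[N]}:v\in K\}$ satisfies $\frac1N\sum_i|f_i|\le h^2$. Moreover, for every $\eta\in(0,1]$, the set $\mathcal F$ is covered by $\exp\{C(\ell^2+\phi^2)/\eta^2\}$ balls of radius $5\eta h$ in $\|\cdot\|_N$.
\end{lemma}

\begin{proof}
Let $h_i^2(v)=v^\top(D_i+2\Sigma_i)v$. The matrix $D_i$ is the difference of the positive semidefinite matrices $D_i+\Sigma_i$ and $\Sigma_i$, whose sum defines $h_i$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
|v^\top D_iw|\le h_i(v)h_i(w),\qquad\forall v,w\in\R^p .
\end{equation}
Taking $w=v$ proves the first claim.

We use Maurey's sampling method; see \cite{Carl}. Let $m=\lceil8\eta^{-2}\log(5Np)\rceil$. Let $\mathcal A$ be the set of averages of $m$ elements of $\{0,\pm2e_1,\dots,\pm2e_p\}$, where $e_j$ are the coordinate vectors. Then $\log|\mathcal A|\lesssim\ell^2/\eta^2$. Any $w$ with $|w|_1\le2$ is the mean of a distribution on these $2p+1$ points. Hoeffding's inequality for $m$ independent draws and the union bound give the following fact.
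\begin{quote}
(M) Given $w$ with $|w|_1\le2$ and at most $2Np$ test vectors, there is $\hat w\in\mathcal A$ such that $|z^\top(w-\hat w)|\le\eta|z|_\infty$ for every test vector $z$.
\end{quote}

\emph{Step 1: partition.} Apply (M) to each $v\in K$, with the rows of $A_1,\dots,A_N$ as test vectors. Group together the points that receive the same element of $\mathcal A$, and choose a representative $v_0\in K$ in each of these at most $|\mathcal A|$ cells. For $v$ in the cell of $v_0$, the difference $w=v-v_0$ satisfies
\[
|w|_1\le2,\qquad w^\top Qw\le4,\qquad\max_i|A_iw|_\infty\le2\eta .
\]
We decompose
\begin{equation}\label{eq:decomp}
v^\top D_iv=v_0^\top D_iv_0+\big(2v_0^\top D_iw+w^\top F_iw\big)+w^\top A_iw .
\end{equation}

\emph{Step 2: the last term.} Apply (M) to $w$, testing against the rows of all $A_i$ and the $N$ vectors $A_iw$. This gives $\tilde w\in\mathcal A$ with
\[
|A_i\tilde w|_\infty\le3\eta\qquad\text{and}\qquad|w^\top A_i(w-\tilde w)|\le2\eta^2,\qquad\forall i .
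\]
Apply (M) to $w$ again, now testing against the vectors $A_i\tilde w$. This gives $\hat w\in\mathcal A$ with $|(w-\hat w)^\top A_i\tilde w|\le3\eta^2$ for all $i$. Hence
\[
\max_i|w^\top A_iw-\hat w^\top A_i\tilde w|\le5\eta^2 .
\]
The test vectors depend on $w$, but $\mathcal A$ does not. The vector $(\hat w^\top A_i\tilde w)_{i\in[N]}$ therefore takes at most $|\mathcal A|^2$ values.

\emph{Step 3: the middle term.} Fix $v_0$. For every $w\in\R^p$ we have $h_i^2(w)\le|w|_1^2+3w^\top Qw$. By~(\ref{eq:cs}),
\[
|v_0^\top D_iw|\le h_i(v_0)\big(|w|_1+\sqrt3\,|Q^{1/2}w|_2\big),\qquad\forall w\in\R^p .
\]
The right side is the support function of the Minkowski sum of a cube and an ellipsoid, so $D_iv_0$ belongs to that sum. In other words,
\[
D_iv_0=b_i+Q^{1/2}c_i\qquad\text{with}\qquad|b_i|_\infty\le h_i(v_0),\quad|c_i|_2\le\sqrt3\,h_i(v_0).
\]
Let $g_1,\dots,g_N$ be independent standard Gaussian variables. Taking the supremum over all $w$ with $|w|_1\le2$ and $w^\top Qw\le4$,
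\begin{align*}
\E\sup_w\sum_ig_i\big(2v_0^\top D_iw+w^\top F_iw\big)
&\le4\E\Big|\sum_ig_ib_i\Big|_\infty+4\E\Big|\sum_ig_ic_i\Big|_2+\frac4R\E\Big\|\sum_ig_iF_i\Big\|_F\\
&\lesssim h\sqrt{N\ell}+\phi\le h\sqrt N\big(\sqrt\ell+\phi\big).
\end{align*}
Here we used $\sum_ih_i^2(v_0)\le Nh^2$ and $h\sqrt N\ge1$. By Sudakov's inequality, the possible vectors of middle terms in~(\ref{eq:decomp}) are covered by $\exp\{C(\ell+\phi^2)/\eta^2\}$ balls of radius $\eta h$ in $\|\cdot\|_N$.

\emph{Step 4: thresholding.} Steps 1--3 give a set $\mathcal C\subset\R^N$ with $\log|\mathcal C|\lesssim(\ell^2+\phi^2)/\eta^2$ such that every $f\in\mathcal F$ can be written as
\[
f=f^0+f^1+f^2,\qquad f^0\in\mathcal C,\quad\|f^1\|_N\le\eta h,\quad|f^2|_\infty\le5\eta^2 .
\]
Let $S(z)=\mathrm{sign}(z)(|z|-5\eta^2)_+$ act on each coordinate. The number $S(f_i-f_i^2)$ lies between $0$ and $f_i$, and within $10\eta^2$ of $f_i$. Its squared distance from $f_i$ is therefore at most $10\eta^2|f_i|$. Since $S$ is $1$-Lipschitz and $\frac1N\sum_i|f_i|\le h^2$,
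\[
\|S(f^0)-f\|_N\le\|f^1\|_N+\|S(f-f^2)-f\|_N\le(1+\sqrt{10})\eta h\le5\eta h .
\]
The points $S(f^0)$ with $f^0\in\mathcal C$ are the required centers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\pi\le1$. Dividing all matrices and $R$ by $\mu$, we may also assume that $\mu=1$. Write $D_i=A_i+F_i$, where $A_i$ keeps the entries of absolute value at most one. Put $\phi_i=\|F_i\|_F/R$ and $I_i=\one_{\phi_i\le1}$. Then $\sum_i\E\phi_i^2=\pi$, so all $I_i$ equal one with probability at least $1-\pi$.

For a large constant $C_4\ge1$, let $r^2=C_4L/(\varepsilon^2N)$ and define
\[
K=\{v:\ v^\top\Sigma v\le r^2,\ v^\top Qv\le1,\ |v|_1\le1\},\qquad f_i(v)=I_i\,v^\top D_iv .
\]
On $K$ we have $|v^\top D_iv|\le1+\phi_i$, so $|f_i|\le2$. Positivity gives $\E|f_i(v)|\le2v^\top\Sigma_iv$, and hence $\frac1N\sum_i\E f_i^2(v)\le4r^2$. Since $\E D_i=0$,
\[
\Big|\sum_i\E f_i(v)\Big|\le\sum_i\E\big[(1+\phi_i)\one_{\phi_i>1}\big]\le2\pi\le2 .
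\]

Let $Z=\sup_{v\in K}|\frac1N\sum_i(f_i(v)-\E f_i(v))|$. For $v\in K$,
\[
\frac1N\sum_iv^\top(I_iD_i+2\Sigma_i)v\le Z+\frac2N+2r^2\le Z+4r^2=:h^2 .
\]
Conditionally on the data, Lemma~\ref{lem:entropy} applies to the matrices $I_iD_i=I_iA_i+I_iF_i$, with this $h$ and with $\phi^2\le\sum_i\phi_i^2$. Every $f\in\mathcal F$ has $\|f\|_N^2\le\frac2N\sum_i|f_i|\le2h^2$. Dudley's inequality with $t_0=h/\sqrt N$ and $b=2h$ gives
\[
\E_\epsilon\sup_{f\in\mathcal F}|\langle\epsilon,f\rangle_N|\lesssim h\sqrt{\frac{\ell^2+\phi^2}N}\,\log(eN).
\]
By symmetrization, the Cauchy--Schwarz inequality, and $\E\phi^2\le1$,
\[
\E Z\lesssim\sqrt{(\E Z+r^2)L/N}.
\]
Since $Z\le4$, this can be solved to give $\E Z\lesssim r\sqrt{L/N}+L/N$. By Talagrand's inequality, the same bound holds for $Z$ with probability at least $1-\delta$.

Now $r\sqrt{L/N}=\varepsilon r^2/\sqrt{C_4}$ and $L/N\le\varepsilon r^2/C_4$. For $C_4$ large, we therefore have $Z+2/N\le\varepsilon r^2$. With probability at least $1-\delta-\pi$, it follows that $|v^\top(\hat\Sigma-\Sigma)v|\le\varepsilon r^2$ on $K$. By homogeneity,
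\[
|v^\top(\hat\Sigma-\Sigma)v|\le\varepsilon\max\big\{v^\top\Sigma v,\ r^2v^\top Qv,\ r^2|v|_1^2\big\},\qquad\forall v\in\R^p,
\]
which proves the theorem.
\end{proof}

\section{Pairwise independent collinear designs}\label{app:design}

\begin{proposition}\label{prop:pairwise}
There is an absolute constant $C$ such that the following holds for every $T\ge1$ and every positive multiple $s$ of four. There is a random $T\times s$ matrix whose columns are uniform on $\{\pm1\}^T$ and pairwise independent, and whose columns sum to zero with probability at least $1-C\sqrt{T\log s}/s$.
\end{proposition}

\begin{proof}
We may assume that $s\ge C\sqrt{T\log s}$, since otherwise i.i.d.\ signs will do. Define $\rho$ and $\varepsilon$ by
\[
\rho=(2^{15}T\log s)^{-1/2},\qquad\varepsilon\rho=\frac{1-\varepsilon}{s-1}.
\]
For $C$ large, $s$ is large, $T\le s^2$, and $288/(s-1)\le\rho$. Also, $\varepsilon\lesssim\sqrt{T\log s}/s$.

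All densities are taken with respect to the uniform law on signs, and $\U$ denotes expectation or probability under that law. Write $x_j$ for the $j$th column and $z_t^{jk}=x_{t,j}x_{t,k}$. Every law below is invariant under permuting the columns and under changing the sign of any row. Single columns are therefore uniform, and the density of $(x_1,x_2)$ depends only on $z^{12}$.

\emph{Step 1: the rare law $P_1$.} The rows are independent. With probability $\rho$, a row consists of one uniform sign repeated $s$ times. Otherwise it is uniform. The first $t$ entries of columns $j$ and $k$ have density $\Lambda_t^{jk}=\prod_{r\le t}(1+\rho z_r^{jk})$.

\emph{Step 2: the collinear law $P_0$.} We build the rows recursively. Let $d_t$ and $g_t$ be the densities under $P_0$ of the first $t$ entries of two and of four columns, respectively, with $d_0=g_0=1$. Given the first $t-1$ rows, put
\[
\varphi^{jk}=\Lambda_{t-1}^{jk}-d_{t-1}(x_j,x_k).
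\]
Split the columns into quadruples uniformly at random, independently of the past. Call a quadruple \emph{regular} if its value of $g_{t-1}$ is at least $1/2$ and $|\varphi^{jk}|\le1/8$ for its six pairs. In a quadruple labeled $1,2,3,4$, choose the matching $\{12,34\}$ with probability
\[
\frac13+\frac{\Psi\one_{\rm regular}}{g_{t-1}},\qquad\text{where}\quad\Psi=\frac16\big(2\varphi^{12}+2\varphi^{34}-\varphi^{13}-\varphi^{24}-\varphi^{14}-\varphi^{23}\big).
\]
Choose the other two matchings by the symmetric formulas. These are probabilities, because the three corrections sum to zero and each is at most $1/3$ in absolute value. Each matched pair then receives $(1,-1)$ or $(-1,1)$ by an independent fair coin. Every row sums to zero.

\emph{Step 3: the two laws almost cancel.} Given the past and the matchings, $(x_{t,1},x_{t,2})$ has density $1-z_t^{12}$ if the two columns are matched, and density $1$ otherwise. They share a quadruple with probability $3/(s-1)$. Therefore
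\[
d_t=d_{t-1}-\frac{3z_t^{12}}{s-1}\,\U\Big[\frac{g_{t-1}}3+\Psi\one_{\rm regular}\,\Big|\,x_1,x_2\Big].
\]
We have $\U[g_{t-1}|x_1,x_2]=d_{t-1}$. Single columns are uniform under both laws, so $\U[\varphi^{jk}|x_j]=0$ and $\U[\Psi|x_1,x_2]=\varphi^{12}/3$. It follows that
\[
d_t-d_{t-1}=-\frac{z_t^{12}}{s-1}\Big(\Lambda_{t-1}^{12}-3\,\U[\Psi\one_{\rm irregular}|x_1,x_2]\Big).
\]
On the other hand, $\Lambda_t^{12}-\Lambda_{t-1}^{12}=\rho z_t^{12}\Lambda_{t-1}^{12}$. Let $P=(1-\varepsilon)P_0+\varepsilon P_1$, whose pair density is $f=(1-\varepsilon)d_T+\varepsilon\Lambda_T^{12}$. By the choice of $\varepsilon$, the terms containing $\Lambda_{t-1}^{12}$ cancel in the increments. Hence
\begin{equation}\label{eq:tv}
\U|f-1|\le\frac{3T}{s-1}\max_{t\le T}\U\big[|\Psi|\one_{\rm irregular}\big].
\end{equation}

\emph{Step 4: irregular quadruples are rare.} Four given columns fall in four different quadruples with probability at least $1-18/(s-1)$, and then their new entries are uniform. Any density on $\{\pm1\}^4$ is at most 16. The conditional density of their new entries is thus within $288/(s-1)\le\rho$ of one, and the same holds for two columns.

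Consequently, each of $g_t$, $d_t$, and $\Lambda_t^{jk}$ is a $\U$-martingale $M_t$ with $M_0=1$ and $|M_t-M_{t-1}|\le\rho M_{t-1}$. This gives $\U M_t^2\le(1+\rho^2)^T\le e$, so $\U\Psi^2\lesssim1$. If $M_t$ is stopped when it first leaves $[15/16,17/16]$, its increments are at most $2\rho$. By Azuma's inequality,
\[
\U\big(|M_t-1|>1/16\big)\le2\exp\left(-\frac1{2^{11}T\rho^2}\right)=2s^{-16}.
\]
In an irregular quadruple, one of 13 such martingales deviates from one by more than $1/16$. By~(\ref{eq:tv}), the Cauchy--Schwarz inequality, and $T\le s^2$, we obtain $\U|f-1|\lesssim s^{-7}$. Since $s$ is large, $\U|f-1|\le s^{-6}$.

\emph{Step 5: exact independence.} We remove the remaining error by mixing in a correction, in the spirit of \cite{AGM}. Let $\eta=s^{-2}$, and call a pair of columns \emph{bad} if its value of $f$ exceeds $1+\eta$. A given pair is bad with $P$-probability
\[
\U\big[f\one_{f>1+\eta}\big]\le(1+1/\eta)\,\U|f-1|\le2s^{-4}.
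\]
Some pair is therefore bad with probability at most $\eta$. Let $P'$ be $P$ conditioned on having no bad pair. Its pair density satisfies $f'\le(1+\eta)/(1-\eta)\le1+3\eta$. Hence
\[
f''=1+\frac{1-f'}{3\eta}
\]
is a symmetric density for two columns, with uniform marginals.

Let $P''$ choose a uniform perfect matching of the columns and draw the matched pairs independently from $f''$. Its pair density is $1+(f''-1)/(s-1)$. Define $\omega$ by $\omega/(1-\omega)=3\eta(s-1)$. The mixture $(1-\omega)P'+\omega P''$ has pair density
\[
1+(1-\omega)(f'-1)+\frac{\omega(1-f')}{3\eta(s-1)}=1 .
\]
Its columns are thus uniform and pairwise independent. They fail to sum to zero with probability at most $\varepsilon/(1-\eta)+\omega\lesssim\sqrt{T\log s}/s$.
\end{proof}

\end{document}
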